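# The Price of an Unknown Connectivity Horizon in Linear Time-Invariant Distributed Optimization of Sector-Bounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast one distributed optimization algorithm can be when the connectivity horizon of a time-varying network is unknown. We use the model of Van Scoy and Lessard: linear time-invariant algorithms, sector-bounded gradients, and weight-balanced gossip matrices whose entries may be negative. Each iteration has one explicit gradient evaluation and one communication round, and the condition ratio $\kappa>1$ is fixed. Suppose an algorithm communicates $c$ variables and is stable on all networks of horizon $B$. We prove that, however much memory it has, its worst case over networks of a shorter horizon $b$ requires
$$\Omega\Big(b+\frac{B/c}{\log(2+B/(bc))}\Big)$$
iterations per digit of accuracy. We also construct an algorithm that needs $O(b+B/c)$ iterations per digit for all $b\le B$ simultaneously. It follows that $\Theta(B/b)$ communicated variables are necessary and sufficient to be within a constant factor of optimal at every horizon between $b$ and $B$.

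## 1 Introduction

In distributed optimization, agents $i\in\{1,\dots,n\}$ hold private functions $f_i:\mathbb R^d\to\mathbb R$ and exchange messages with their neighbors in order to solve
$$\underset{y\in\mathbb R^d}{\text{minimize}}\ \sum_{i=1}^n f_i(y).\tag{1}$$
When links come and go, it is standard to assume that the network mixes information over every window of $B$ iterations. We call $B$ the *horizon*.

Van Scoy and Lessard [1], extending [2], gave linear matrix inequalities (LMIs) that certify the convergence rate of a linear time-invariant algorithm for a given horizon. Their case study tunes the stepsize of DIGing [3] separately for each class of networks. The analytical guarantees for gradient tracking in [3, 4, 5] also use a stepsize chosen from the horizon. A designer, however, may know only a pessimistic bound $B$, while the actual horizon $b$ is much shorter. Can one algorithm be safe at horizon $B$ and still fast at horizon $b$?

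The available lower bounds treat one class of networks at a time. They include [2, Prop. 8] for linear time-invariant algorithms and [6] for general first-order methods. For a fixed condition ratio they give $\Omega(b)$ iterations per digit, with no dependence on $B$ or on the message size. On the algorithmic side, parameters that do not depend on the spectral gap or horizon are known for strongly convex functions, both over fixed undirected graphs [7] and, in continuous time, over jointly connected balanced graphs [8]. These results do not cover the sector-bounded functions of [1].

We answer the question for the functions and networks of [1], and for its algorithms that use one explicit gradient evaluation and one communication round per iteration. The answer depends on the number $c$ of variables that each agent communicates. For a fixed condition ratio $\kappa>1$, we prove the following.

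- **Lower bound.** Stability at horizon $B$ forces $B/c$ iterations per digit, up to a logarithm, even in the worst case over horizon one. Local memory does not help. The bound concerns true convergence rates, so no refinement of the LMIs that keeps their assumptions can overcome it.
- **Achievability.** For every $c$ and $B$, a single algorithm needs $O(b+B/c)$ iterations per digit at every horizon $b\le B$. Together, the two bounds determine up to constants how many variables are needed to adapt to an unknown horizon.

Section 2 gives the model. Section 3 explains the ideas and states the results, and Section 4 applies them to DIGing. The proofs are in the Appendix.

**Notation.** The all-ones vector is $\mathbf 1$, and $\Pi=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Signals carry the Euclidean or Frobenius norm, and operators carry the induced norm. We write $\operatorname{Re}F=(F+F^*)/2$. Logarithms are natural.

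## 2 Problem setup

### 2.1 Objective function

Fix $0<m<L$ and define
$$\kappa=\frac Lm,\qquad h=\frac{L+m}2,\qquad r=\frac{\kappa-1}{\kappa+1}.$$

**Assumption 1.** Each $f_i$ is continuously differentiable, and the minimizer $y_{\rm opt}$ of (1) satisfies
$$\|\nabla f_i(y)-\nabla f_i(y_{\rm opt})-h(y-y_{\rm opt})\|\le rh\,\|y-y_{\rm opt}\|\quad\text{for all }y.$$

This is the sector bound of [1] after completing the square. It does not imply convexity.

### 2.2 Communication network

**Assumption 2 (horizon $B$).** For every $k$, the gossip matrices $W(k)\in\mathbb R^{n\times n}$ satisfy:

1. $W_{ij}(k)=0$ unless agent $i$ hears from agent $j$ at time $k$;
2. $W(k)\mathbf 1=W(k)^{\mathsf T}\mathbf 1=\mathbf 1$;
3. $\|W(k)-\Pi\|\le1$;
4. $\|W(k+B-1)\cdots W(k)-\Pi\|\le\frac12$.

**Remark.** This is the assumption of [1] with its parameter $\sigma$ equal to $\sigma_B:=2^{-1/B}$. A network with general parameters $(B,\sigma)$ in [1] has horizon $B\lceil1/(1-\sigma^B)\rceil$ in our sense. A network of horizon $b$ also has horizon $B$ for every $B\ge b$.

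### 2.3 Algorithm

Agent $i$ has a state $x_i(k)\in\mathbb R^{s\times d}$, an estimate $y_i(k)\in\mathbb R^{1\times d}$, and a message $z_i(k)\in\mathbb R^{c\times d}$ with $c\ge1$. These evolve by
$$\begin{bmatrix}x_i(k+1)\\y_i(k)\\z_i(k)\end{bmatrix}=\begin{bmatrix}A&B_u&B_v\\C_y&0&D_{yv}\\C_z&D_{zu}&0\end{bmatrix}\begin{bmatrix}x_i(k)\\u_i(k)\\v_i(k)\end{bmatrix},\tag{2a}$$
$$u_i(k)=\nabla f_i(y_i(k)),\qquad v_i(k)=\sum_{j=1}^nW_{ij}(k)z_j(k),\tag{2b}$$
where $D_{zu}D_{yv}=0$. The initial state is arbitrary subject to an invariant
$$\sum_{j=1}^nF_xx_j(k)=0,\tag{2c}$$
which the update must preserve for all values of the gradients. This is the form of [1] with invariants on the state and with the implementability condition [2, Eq. (4)]. It includes DIGing and the SVL algorithm of [2]. The state dimension $s$ is unrestricted.

The *worst-case rate* at horizon $B$ is
$$\rho(B)=\sup\ \limsup_{k\to\infty}\ \max_i\|y_i(k)-y_{\rm opt}\|^{1/k}.$$
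The supremum is over all $n$ and $d$, all functions and networks satisfying Assumptions 1–2, and all initial states satisfying (2c). The *convergence time* is $T(B)=1/\log(1/\rho(B))$, with $T(B)=\infty$ if $\rho(B)\ge1$. Any rate certified by the LMIs of [1] for the parameters $(B,\sigma_B)$ is at least $\rho(B)$.

## 3 A trade-off between communication and adaptivity

### 3.1 Motivation

Every algorithm (2) is assembled from two operations on signals: storing a value for one step, and gossiping it for one step. We denote them by
$$(Xe)(k+1)=e(k),\qquad (Ye)(k+1)=W(k)e(k).\tag{3}$$
They coincide in the consensus direction. In the disagreement directions, which are those orthogonal to $\mathbf 1$, they need not commute.

An algorithm must respond to a constant gradient in the consensus direction and reject a constant gradient in a disagreement direction. At horizon $B$, the two can look alike for about $B$ steps. We show that stability then requires some response of the algorithm to remember gradients for about $B$ steps. Fast convergence at horizon $b$ requires this same response to be exponentially small on well-connected networks. The response is a rational function of degree at most $c$ in a network parameter, and the degree limits how quickly it can switch off.

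For the upper bound, we split the gradient signal into dyadic frequency bands and gossip the band with time scale $N$ for about $N$ steps. The network then suppresses every band that is much slower than its own horizon, so the agents never need to estimate the horizon.

Several ingredients are borrowed. Turning robust stability into a gain bound follows the converse small-gain theorems [9]. Worst-case trajectories were constructed numerically in [2], and interpolation for a related function class appears in [10]. Evaluation at triangular matrices comes from noncommutative function theory [11], and our growth estimate for rational functions is the Bernstein–Walsh argument [12]. Combining an optimization method with a consensus estimator is studied in [13]. Our filter bank is inspired by parallel sums and their use in operator means [14].

### 3.2 Main results

We first describe the algorithms that give the upper bound.

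**Estimators.** An *estimator* $E(X,Y)$ is a well-posed block diagram made of $X$ blocks, $Y$ blocks, sums, and scalar gains. It defines the algorithm
$$g_i(k)=y_i(k)-\tfrac1h\nabla f_i(y_i(k)),\qquad y(k+1)=(Eg)(k).\tag{4}$$
This has the form (2), with one communicated variable for each $Y$ block. Let $\mathcal V$ be the set of estimator states reachable from zero when $Y=X$. The invariant (2c) requires the average estimator state to lie in $\mathcal V$, which holds if the estimator starts at zero.

**One-variable estimator.** For $\tau\ge1$, define the low-pass filter
$$G(\zeta)=\frac{\zeta}{\tau-(\tau-1)\zeta}.$$
Following it by the dynamic consensus iteration of [15] gives
$$E(X,Y)=(I-Y)^{-1}(I-X)\,G(X).\tag{5}$$

**Multiscale estimator.** Let $K$ be a large integer, $w=(1-G)/(2K)$, and $H=1-w$. Let $\bar N$ be the least power of two that is at least $8K^2(1+B/\tau)$. For $N\in\{1,2,4,\dots,\bar N\}$, define
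$$V_N=\Big(1-\frac1K\Big)H^N,\qquad \gamma_N^\circ=\frac{K^2Nw}{(1+Nw)(1+K^2Nw)},$$
$$\gamma_N=\gamma_N^\circ\,\bigg(1-\Big(\frac{NH}{N+1}\Big)^{K^3N}\bigg)\bigg(1-\Big(\frac{K^2NH}{K^2N+1}\Big)^{K^3N}\bigg).$$
The last two factors cancel the poles of the band-pass filter $\gamma_N^\circ$, so $\gamma_N$ is a polynomial in $H$. Set
$$Z_N(X,Y)=\gamma_N(X)V_N(Y)\big(I-\gamma_N(X)V_N(Y)\big)^{-1}\gamma_N(X),\qquad Z=\sum_NZ_N,\tag{6}$$
and, for a constant $\Lambda>0$,
$$E(X,Y)=\big(I+\Lambda Z(Y,Y)^{-1}\big)\big(\Lambda I+Z(X,Y)\big)^{-1}Z(X,Y).\tag{7}$$
The Appendix specifies $K$, $\Lambda$, $\tau$, and the block diagram. They depend only on $\kappa$, $B$, and $c$.

**Theorem 1 (Lower bound).** *Let $\kappa>1$. Suppose an algorithm of the form (2) communicates $c$ variables and has $\rho(B)\le1$. Then for every horizon $b\le B$,*
$$T(b)\ \ge\ \max\Bigg\{\frac b{\log2},\ \ \frac{r^2B}{100\,c\,\log\big(\frac{64}r\big(1+\frac B{bc}\big)\big)}\Bigg\}.\tag{8}$$

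**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. For all $0<m<L$ and all integers $B,c\ge1$, some algorithm of the form (2) communicates at most $c$ variables and satisfies*
$$T(b)\le C\kappa^{12}\Big(b+\frac Bc\Big)\qquad\text{for every }b\le B.$$
*On every network of horizon $B$, its state converges to a fixed point that does not depend on the network.*

Taking $b=B$ shows that, for fixed $\kappa$, the best convergence time for a known horizon is $\Theta(B)$, and one variable attains it. An unknown horizon requires more communication.

**Corollary 3.** *Fix $\kappa>1$ and $\Gamma\ge2C\kappa^{12}$. For $b\le B$, let $c^\star$ be the least $c$ for which some algorithm of the form (2) has $T(\beta)\le\Gamma\beta$ at every horizon $\beta\in[b,B]$. Then $c^\star=\Theta(B/b)$, with constants depending only on $\kappa$ and $\Gamma$.*

Indeed, Theorem 2 gives $c^\star\le\lceil B/b\rceil$. By Theorem 1, the ratio $q=B/(bc^\star)$ satisfies $r^2q\le100\,\Gamma\log(64(1+q)/r)$, so it is bounded.

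**Remark.** The two theorems differ by a logarithm when $b\ll B/c$, and we have not optimized the power of $\kappa$. The rate in Theorem 2 is that of the estimates $y_i$; the other states may converge more slowly. The hard instances in Theorem 1 have many agents, functions that need not be convex, and gossip matrices that need not be symmetric or nonnegative. The model of [1] allows all of these. We make no claim for narrower models.

## 4 Case study: DIGing

DIGing has the form (2) with $c=2$. Take $\kappa=10$, as in the case study of [1]. By Theorem 1, every stepsize that is stable at horizon $B$ has
$$T(1)\ge\frac{B}{300\log\big(40(B+2)\big)}.$$
The same bound holds for every other algorithm (2) with two communicated variables, whatever local momentum or filtering it uses. Here horizon one means that every gossip step at least halves the disagreement.

More generally, the right side of (8) tends to infinity with $B$. So for fixed $\kappa>1$, any algorithm (2) with $\rho(1)<1$ diverges exponentially on some instance of horizon $O\big(c\,T(1)\log(2T(1))\big)$. From that horizon on, neither the LMIs of [1] nor any other analysis based only on Assumptions 1–2 can certify its convergence.

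Longer messages remove the obstruction. With $c=B$, the algorithm of Theorem 2 has $T(b)=O(b)$ for all $b\le B$ with no retuning, and by Corollary 3 this order of $c$ cannot be reduced.

## Appendix

### A. The lower bound

Substitute $u=h(y+ra)$ into (2a). Since $D_{zu}D_{yv}=0$, the equations of one agent become
$$x(k+1)=\hat Ax(k)+\hat B_aa(k)+\hat B_vv(k),\qquad y=C_yx+D_{yv}v,\qquad z=\hat C_zx+\hat D_aa,\tag{9}$$
for suitable real matrices. The first lemma turns solutions of (9) into problem instances.

**Lemma 4.** *Consider a solution of (9) with $v(k)=z(k)M(k)$, where $M(k)\in\mathbb R^{d\times d}$ and $\|M(k)\|\le\sigma_b$. Suppose that either*

*(i) $a(k)$ is constant, or*

*(ii) $\|y(k)\|=\lambda^k\|y(0)\|$ and $\|a(k)\|=\lambda^k\|a(0)\|$, where $0<\lambda\ne1$ and $\|a(0)\|<\|y(0)\|$.*

*Then some trajectory of (2), under Assumptions 1–2 with horizon $b$, has $y_{\rm opt}=0$ and $\|y_i(k)\|=\|y(k)\|$ for all $i$ and $k$. In case (ii), the conclusion also holds if instead $v(k)=z(k)$ and $F_xx(0)=0$.*

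**Proof.** We first find a continuously differentiable $\phi$ with
$$\nabla\phi(y(k))=a(k),\qquad\|\nabla\phi(y)-\nabla\phi(0)\|\le\|y\|.$$
In case (i), take $\phi$ linear. In case (ii), take
$$\phi(y)=\sum_k\langle a(k),y-y(k)\rangle\,\max\{1-q_k,0\}^2,\qquad q_k=\frac{\|y-y(k)\|^2}{\epsilon^2\|y(k)\|^2}.$$
For small $\epsilon$, the balls $\{q_k\le1\}$ are disjoint and $\|y\|\ge\|a(k)\|$ on the $k$th ball. There, $\nabla\phi$ is $a(k)$ times a symmetric matrix with eigenvalues $(1-q_k)^2$ and $(1-q_k)(1-5q_k)$, both in $[-1,1]$. The balls can accumulate only at the origin, where $\phi(y)=O(\|y\|^2)$. Hence $\phi$ is continuously differentiable and $\|\nabla\phi(y)\|\le\|y\|$.

Put $f(y)=h\big(\frac12\|y\|^2+r\phi(y)\big)$. A single agent with this function proves the last claim of the lemma.

For the main claim, let $O_1,\dots,O_n$ be all the $d\times d$ signed permutation matrices. They satisfy
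$$\sum_jO_j=0,\qquad\frac dn\sum_j\langle M,O_j\rangle O_j=M\quad\text{for every }M.$$
Thus $J:M\mapsto\sqrt{d/n}\,(\langle M,O_i\rangle)_i$ is an isometry into $\mathbf 1^\perp$. Define
$$W_{ij}(k)=\tfrac1n\big(1+d\,\langle M(k)O_i,O_j\rangle\big).$$
Then $W(k)-\Pi=J\mathcal M_kJ^*$, where $\mathcal M_k$ is left multiplication by $M(k)^{\mathsf T}$. So $W(k)$ is weight-balanced and $\|W(k)-\Pi\|\le\sigma_b$, which gives horizon $b$.

Give agent $i$ the function $f_i(y)=f(yO_i^{\mathsf T})$ and the given signals multiplied on the right by $O_i$. Since $\sum_jW_{ij}(k)O_j=M(k)O_i$, these signals satisfy (2a)–(2b). The states sum to zero, so (2c) holds. Finally, $\sum_i\nabla f_i(0)=0$ and each $f_i$ satisfies the sector bound about the origin, so the origin is the minimizer. ∎

Next we encode the algorithm as a function of two matrices. In this part, $X$ and $Y$ denote complex $p\times p$ matrices. Define $\Psi(X,Y)$ by the linear equations
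$$\begin{aligned}\xi&=(\hat A\otimes X)\xi+(\hat B_a\otimes X)a+(\hat B_v\otimes Y)z,\\z&=(\hat C_z\otimes I)\xi+(\hat D_a\otimes I)a,\\\Psi(X,Y)\,a&=(C_y\otimes X)\xi+(D_{yv}\otimes Y)z.\end{aligned}\tag{10}$$
Near the origin, a Neumann series gives $\Psi=\sum_{j\ge1}\Psi_j$, where $\Psi_j$ is a linear combination of words of length $j$ in $X$ and $Y$. We write $\Psi$ for the sum of this series wherever it converges. Each $\Psi_j$ respects simultaneous similarity transformations of $X$ and $Y$.

**Lemma 5.** *Suppose $R>0$ and $\rho(b)\le1/R$.*

*(a) The series converges locally uniformly on $\{\|X\|<R,\ \|Y\|<\sigma_bR\}$, and $\|\Psi\|\le R$ there. The scalar series $\Psi(\zeta,\zeta)$ converges for $|\zeta|<R$ and has modulus at most $R$.*

*(b) Suppose also that $R>1$. Then $\Psi(1,1)=-r$. Moreover, $\Psi(X,Y)e=0$ whenever $X=\operatorname{diag}(X',1)$, $\|X'\|\le1$, $\|Y\|\le\sigma_b$, and $e$ is the last coordinate vector.*

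**Proof.** We identify $\mathbb C^p$ with $\mathbb R^{1\times2p}$. We also use the fact that the norm of a holomorphic function of a matrix contraction is maximized at a unitary. This follows by applying the maximum principle to each singular value in turn.

(a) Let $X=\zeta U$ and $Y=\zeta V$, where $U$ is unitary, $\|V\|\le\sigma_b$, $0<|\zeta|<R$, and $|\zeta|\ne1$. Any solution of (10) gives a solution of (9):
$$x(k)=(I\otimes X^{-k})\xi,\qquad a(k)=X^{-k}a,\qquad y(k)=X^{-k-1}\Psi a.$$
Here $M(k)$ represents the map $X^{-k-1}YX^k$, whose norm is at most $\sigma_b$. If $\|\Psi a\|>|\zeta|\|a\|$, then Lemma 4(ii) gives a trajectory with rate $1/|\zeta|>1/R$, a contradiction.

The rational function of $\zeta$ defined by (10) is therefore bounded by $R$ on a dense subset of $|\zeta|<R$. So it has no poles in that disk and is bounded by $R$ throughout. Cauchy's estimate gives $\|\Psi_j(U,V)\|\le R^{1-j}$. By the maximum principle this holds for every contraction $U$, which proves convergence. A second application, to the sum, gives the bound.

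For scalars $X=Y=\zeta$ we have $v(k)=z(k)$. By the Cayley–Hamilton theorem, $\xi$ lies in the span of the states that one agent can reach from zero, so $F_x\xi=0$. The last claim of Lemma 4 applies, and the argument is the same.

(b) Let $X'$ be unitary. Run (9) from the zero state with $a(k)=e$ and with $M(k)$ as above. The rotated state $(I\otimes X^k)x(k)$ is the $k$th iterate, from zero, of the first two equations of (10). Hence
$$X^{k+1}y(k)=\sum_{j\le k+1}\Psi_j(X,Y)e.$$
Since $\rho(b)<1$, Lemma 4(i) gives $y(k)\to0$, so $\Psi(X,Y)e=0$. The maximum principle extends this to contractions $X'$.

Similarly, one agent with $f(y)=h(\frac12y^2+ry)$ and zero initial state has $y(k)=\sum_{j\le k+1}\Psi_j(1,1)$. This converges to $y_{\rm opt}=-r$. ∎

**Proof of Theorem 1.** We may assume $\rho(b)<1$. Suppose $\rho(b)<\sigma_b$. Then Lemma 5 applies with some $R>1/\sigma_b$, and $\omega\mapsto\Psi(1,\omega)$ is holomorphic on a disk containing $1$. It vanishes near $0$ and equals $-r$ at $1$, which is impossible. Hence $T:=T(b)\ge b/\log2$, and $R:=e^{1/T}$ lies in $(1,2]$.

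If $T>r^2B/100$, then (8) holds. So assume $T\le r^2B/100$, which implies $r^2B\ge100b$. Choose $\delta\in[2/B,3/B]$ such that $I-(1-\delta)\hat A$ is invertible, and set
$$N=\Big\lfloor\frac{r^2}{16\delta}\Big\rfloor\ge\max\Big\{2,\ \frac{r^2B}{100}\Big\}.$$
Define matrices $P$ and $Q$, indexed by $0,\dots,N$, whose nonzero entries are
$$P_{00}=1-\delta,\quad P_{01}=\delta,\quad P_{j,j+1}=1\ \ (1\le j<N),\quad P_{NN}=1,\qquad Q_{00}=1.$$
Let $\psi_j(\omega)$ be the $(0,j)$ entry of the series $\Psi(P,\omega Q)$, and let
$$t(\omega)=\psi_0(\omega)+\dots+\psi_{N-1}(\omega).$$
Both matrices are upper triangular. So $\psi_0(\omega)=\Psi(1-\delta,\omega)$, and $t$ depends only on their leading $N\times N$ blocks.

A diagonal similarity fixes $Q$ and can change the superdiagonal of $P$ to any positive numbers $\epsilon_0,\dots,\epsilon_{N-1}$. For $j\ge1$, it multiplies $\psi_j$ by $\epsilon_0\cdots\epsilon_{j-1}/\delta$. The rescaled $P$ has norm
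$$\max\Big\{\sqrt{(1-\delta)^2+\epsilon_0^2},\ \ \epsilon_1,\dots,\epsilon_{N-2},\ \ \sqrt{1+\epsilon_{N-1}^2}\Big\},$$
and the norm of its leading block is the same maximum without the last term.

*Step 1: speed at horizon $b$ makes $t$ small.* Let $\epsilon_0$ and $\epsilon_{N-1}$ increase to $\sqrt{R^2-1}$, and let the other $\epsilon_j$ increase to $R$. Lemma 5(a) and $R^2-1\ge2/T$ give
$$|\psi_N(\omega)|\le\frac{\delta R^{3-N}}{R^2-1}\le4\delta T\,e^{-N/T}\le e^{-N/T}\qquad(|\omega|\le\sigma_b).$$
We have $P\mathbf 1=\mathbf 1$, and the other eigenvalues of $P$ lie in the open unit disk. So $P$ is similar to $\operatorname{diag}(X',1)$ with $\|X'\|\le1$, by a similarity that takes $\mathbf 1$ to $e$. Lemma 5(b) gives $\Psi(P,\omega Q)\mathbf 1=0$ for small $\omega$, and by analyticity for all $|\omega|<\sigma_bR$. Thus $t=-\psi_N$ there, and
$$|t(\omega)|\le e^{-N/T}\qquad(|\omega|\le\sigma_b).\tag{11}$$

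*Step 2: stability at horizon $B$ makes $t$ large.* Apply Lemma 5(a), with horizon $B$ and radius $1$, to the leading blocks. Take $\epsilon_0=\sqrt\delta$ and let the other $\epsilon_j$ increase to $1$. Then $t$ is holomorphic on $|\omega|<\sigma_B$, and the bound on row $0$ gives
$$|\psi_0|^2+\frac1\delta\sum_{j=1}^{N-1}|\psi_j|^2\le1.$$
By Cauchy–Schwarz, $|t-\psi_0|\le\sqrt{N\delta}\le r/4$.

By Lemma 5(a) and the Schwarz–Pick lemma, the derivative of $\Psi(\zeta,\zeta)$ on $[0,1]$ has modulus at most $R^2/(R^2-1)\le2T$. Since $\Psi(1,1)=-r$, we get $|\psi_0(1-\delta)|\ge r-2T\delta\ge3r/4$. Therefore
$$|t(\omega)|\le2\quad(|\omega|<\sigma_B),\qquad|t(1-\delta)|\ge r/2.\tag{12}$$

*Step 3: $t$ has degree at most $c$.* Write (10) for the leading blocks with $a=\mathbf 1$. Our choice of $\delta$ makes $I-\hat A\otimes X$ invertible, so we can eliminate $\xi$. Since $Q$ has rank one, $\omega$ multiplies only $c$ entries of $z$. Solving for those entries gives, for small $\omega$,
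$$t(\omega)=t_0+\omega\,t_1^{\mathsf T}(I_c-\omega M)^{-1}t_2,$$
where $t_0,t_1,t_2,M$ are constant. Hence, after cancelling common factors,
$$t(\omega)=\frac{p(\omega)}{\prod_{j=1}^c(1-q_j\omega)},\qquad\deg p\le c,$$
where some $q_j$ may be zero. By (12), $|q_j|\le1/\sigma_B$.

*Step 4: comparison.* Let $\mu(u)$ be the maximum of $|t|/2$ on the circle $|\omega|=e^{-u/B}$. From (12) and $1-\delta\le e^{-2/B}$, we have $\mu(1)\le1$ and $\mu(2)\ge r/4$. By Hadamard's three-circles theorem, $\log\mu$ is convex, so $\mu(c+1)\ge(r/4)^c$. Thus some $\omega_*$ of modulus $\nu=e^{-(c+1)/B}$ has $|t(\omega_*)|\ge(r/4)^c$. We claim that
$$|t(\omega_*)|\le e^{-N/T}\Big(16\Big(1+\frac B{bc}\Big)\Big)^c.\tag{13}$$

If $\nu\le\sigma_b$, this follows from (11). Otherwise $c<B$, and we consider
$$t(\omega)\prod_{j=1}^c\frac{\sigma_b(1-q_j\omega)}{\omega-\sigma_b^2\bar q_j}.$$
This function is holomorphic on $|\omega|\ge\sigma_b$, including at infinity, and has modulus $|t|$ on $|\omega|=\sigma_b$. By (11) and the maximum principle, its modulus at $\omega_*$ is at most $e^{-N/T}$. Using $|\omega_*-\nu^2\bar q_j|=\nu|1-q_j\omega_*|$, we obtain
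$$\frac{|\omega_*-\sigma_b^2\bar q_j|}{\sigma_b|1-q_j\omega_*|}\le2\Big(1+\frac{(1-\sigma_b^2)|q_j|}{1-\nu|q_j|}\Big)\le2\Big(1+\frac{8B}{bc}\Big).$$
The last step uses $1-\sigma_b^2\le2/b$, $|q_j|\le2$, and $1-\nu|q_j|\ge1-e^{-c/B}\ge c/(2B)$. This proves (13).

Comparing the two bounds on $|t(\omega_*)|$ gives
$$\frac NT\le c\log\Big(\frac{64}r\Big(1+\frac B{bc}\Big)\Big),$$
and (8) follows from $N\ge r^2B/100$. ∎

### B. The upper bound

Now $X$ and $Y$ are the operators (3), with zero initial values. Let $\mathcal H$ be the space of square-summable disagreement signals. On $\mathcal H$, a network of horizon $b$ has $\|X\|,\|Y\|\le1$ and $\|Y^b\|\le\frac12$. Since $2^{-1/b}\le1-\frac1{2b}$,
$$\|(RY)^k\|\le2\Big(1-\frac1{4b}\Big)^k\qquad\text{for }1\le R\le1+\frac1{4b}.\tag{14}$$
We call a diagram *internally stable* if the map from an input injected at any point to any of its signals is bounded.

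**Lemma 6.** *Let $1<R\le1+\frac1{4\kappa}$. Suppose an estimator has the following properties.*

*(E1) For each constant input, it has an equilibrium in which the output and the signals at all $Y$ blocks are zero.*

*(E2) When $X=Y=\zeta$, the transfer functions from the input to the states have no poles in $|\zeta|\le1$. Also, $E(1,1)=1$ and $|E(\zeta,\zeta)|\le1+\frac1{3\kappa}$ for $|\zeta|\le R$.*

*(E3) For every network of horizon $b$, the diagram $E(RX,RY)$ is internally stable on $\mathcal H$ and has gain at most $1+\frac1{3\kappa}$.*

*Then algorithm (4) has $\rho(b)\le1/R$. On networks of horizon $b$, its state converges to a fixed point that does not depend on the network.*

**Proof.** By (E2), when $Y=X$ each constant input has an equilibrium in $\mathcal V$ whose output equals the input. Give agent $i$ this equilibrium for the input $y_{\rm opt}$, plus the equilibrium from (E1) for the input $-\nabla f_i(y_{\rm opt})/h$, chosen linearly in the input. The second terms average to zero and do not affect the messages. So all agents send the same message, and we have a fixed point for every network. It satisfies the invariant and has $y_i=y_{\rm opt}$.

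Let tildes denote deviations from this fixed point. Assumption 1 gives $\|\tilde g(k)\|\le r\|\tilde y(k)\|$. Multiplying all signals by $R^k$ replaces $(X,Y)$ with $(RX,RY)$. The estimator acts separately on the consensus and disagreement components, which are orthogonal. By (E2) and (E3), its gain on the weighted signals is at most $1+\frac1{3\kappa}$.

The weighted output caused by the initial state is square-summable. For the disagreement component this follows from (E3). For the consensus component it follows from (E2), because every state in $\mathcal V$ is produced by a finite input sequence.

The loop gain is at most
$$rR\Big(1+\frac1{3\kappa}\Big)\le\Big(1-\frac1\kappa\Big)\Big(1+\frac1{4\kappa}\Big)\Big(1+\frac1{3\kappa}\Big)<1.$$
Applying these bounds on finite time intervals, which causality allows, gives $\sum_kR^{2k}\|\tilde y(k)\|^2<\infty$. So $\rho(b)\le1/R$. The estimator state then converges by (E2) and (E3). ∎

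We need two standard facts about operators.

The first is von Neumann's inequality, in the form given by the Sz.-Nagy dilation theorem [16, Ch. 1]. Let $S$ be a contraction and $F$ a matrix function holomorphic near the closed unit disk. Then $\|F(S)\|\le\max_{|\zeta|\le1}\|F(\zeta)\|$. If $F$ is scalar and $\operatorname{Re}F\ge\mu$ on the disk, then $\operatorname{Re}F(S)\succeq\mu I$.

The second is that a bounded causal operator $F$ with $\operatorname{Re}F\succeq\mu I\succ0$ has a causal inverse of norm at most $1/\mu$. Causality follows from the Neumann series in $I-\epsilon F$ for small $\epsilon$.

**Proof of Theorem 2.** Fix $b\le B$. The functions $G$ and $H$ have nonnegative Taylor coefficients that sum to one. Also,
$$G(R)\le\frac1{1-\tau(R-1)}\qquad\text{when }0\le\tau(R-1)<1.\tag{15}$$

*The one-variable estimator.* In (5), take $\tau=24B$ and $R=1+\frac1{4\kappa\tau}$. Property (E1) holds because $I-X$ annihilates constants. When $Y=X$, all signals are combinations of delays of $g$ and $G(X)g$, and $E(\zeta,\zeta)=G(\zeta)$. So (15) gives (E2).

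By (14), $\|(I-RY)^{-1}\|\le8b$. The identity $(1-\zeta)G=\zeta(1-G)/\tau$ gives $\|(I-RX)G(RX)\|\le3/\tau$. Hence (E3) holds, and Lemma 6 gives
$$T(b)\le192\,\kappa B.\tag{16}$$

We turn to the multiscale estimator. Below, $O(\cdot)$ hides only absolute constants, and $K$ exceeds a sufficiently large absolute constant. Let $S$ denote either $X$ or $Y$ on $\mathcal H$, and set
$$R=1+\frac{1}{K^6(b+\tau)},\qquad\ell=8K\Big(1+\frac b\tau\Big).$$
Direct substitution gives $H(1-\frac1{4b})\le1-1/\ell$. With (14) and (15), we obtain
$$\|V_N(Y)\|,\ \|V_N(RY)\|\le2e^{-N/\ell},\qquad H(R)\le1+\frac8{K^6\ell}.\tag{17}$$

*Step 1: each band is nearly passive.* On the closed unit disk we have $|H|\le1$, $\operatorname{Re}w\ge0$, and $|w|\le1/K$. Where $w\ne0$,
$$\frac1{\gamma_N^\circ}=1+\frac1{K^2}+Nw+\frac1{K^2Nw}.\tag{18}$$
Hence $|2\gamma_N^\circ-1|\le1$ and $|\gamma_N^\circ|\le(1+K^{-2})^{-1}$. The definition also gives $|\gamma_N^\circ|\le\min\{K^2N|w|,\ 1/(N|w|)\}$. Summing over powers of two,
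$$\sum_N|\gamma_N^\circ|=O(\log K).\tag{19}$$

Define $Z_N^\circ$ and $Z^\circ$ by (6) with $\gamma_N^\circ$ in place of $\gamma_N$, and let
$$F_N=Z_N^\circ(S,Y)+\gamma_N^\circ(S)=\big(I-\gamma_N^\circ(S)V_N(Y)\big)^{-1}\gamma_N^\circ(S).$$
If $u=F_Na$, then $u=\gamma_N^\circ(S)e$ with $e=a+V_N(Y)u$. From $\|2u-e\|\le\|e\|$ we get $\operatorname{Re}\langle u,e\rangle\ge\|u\|^2$, and so $\operatorname{Re}\langle u,a\rangle\ge0$. Thus $\operatorname{Re}F_N\succeq0$, and (19) gives
$$\operatorname{Re}Z^\circ(S,Y)\succeq-O(\log K)\,I.\tag{20}$$

*Step 2: the sum is large when $S=Y$.* In this case $F_N$ is the scalar function $(1/\gamma_N^\circ-V_N)^{-1}$ evaluated at $Y$. We claim that on the closed unit disk,
$$\operatorname{Re}\Big(\sum_NF_N+\frac1{1-V_{\bar N}}\Big)\ge\frac K{49}.$$
Every term has nonnegative real part, so it suffices to find one large term. Note that $|1-V_N|\le N|w|+1/K$.

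- If $|w|\ge1/(K\bar N)$, then some $N$ has $1/K\le N|w|\le2/K$. By (18), the number $1/\gamma_N^\circ-V_N$ has modulus at most $7/K$ and real part at least $1/K$. So $\operatorname{Re}F_N\ge K/49$.
- Otherwise, $1-V_{\bar N}$ has modulus at most $2/K$ and real part at least $1/K$. Its inverse has real part at least $K/4$.

This proves the claim. Since $\bar N\ge K\ell$, (17) gives $\|(I-V_{\bar N}(Y))^{-1}\|\le2$. By von Neumann's inequality and (19),
$$\operatorname{Re}Z^\circ(Y,Y)\succeq\Big(\frac K{49}-O(\log K)\Big)I.\tag{21}$$

*Step 3: cancelling the poles changes little.* On the disk, $\gamma_N=\gamma_N^\circ\eta_N$ with $|\eta_N-1|\le3\cdot2^{-K}$. In particular $|\gamma_N|\le1$, so the inverses in both $Z_N$ and $Z_N^\circ$ have norm at most $K$. The resolvent identity gives
$$Z_N(S,Y)-Z_N^\circ(S,Y)=\gamma_N^\circ(S)\,\Delta_N\,\gamma_N^\circ(S),\qquad\|\Delta_N\|=O(K^22^{-K}).$$
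By (19) and von Neumann's inequality, the row and the column with entries $\gamma_N^\circ(S)$ each have squared norm $O(\log K)$. Summing over $N$,
$$\|Z(S,Y)-Z^\circ(S,Y)\|=O(K^22^{-K}\log K)=O(1).\tag{22}$$

*Step 4: exponential weighting changes little.* As a polynomial in $H$, the filter $\gamma_N$ has degree less than $2K^3N$. The absolute values of its coefficients sum to at most $3$. To see this, write
$$\gamma_N^\circ=\frac1{1+Nw}\Big(1-\frac1{1+K^2Nw}\Big).$$
Each of the two fractions is a series in $H$ with nonnegative coefficients summing to one, so the sum for $\gamma_N$ is at most $2(1+2^{-K})^2$.

Since $\|H(RS)^j-H(S)^j\|\le H(R)^j-1$, it follows from (17) that
$$\|\gamma_N(RS)-\gamma_N(S)\|,\ \ \|V_N(RY)-V_N(Y)\|\ \le\ 3\big(e^{16N/(K^3\ell)}-1\big).$$
We consider two ranges of $N$.

- If $N\le K\ell$, this bound is $O(N/(K^3\ell))=O(K^{-2})$. So $\|\gamma_N(RS)V_N(RY)\|\le1-\frac1{2K}$. By the resolvent identity, $Z_N$ changes by $O(N/(K\ell))$.
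- If $N>K\ell$, then $\|\gamma_N(RS)\|\le3e^{N/(4\ell)}$. With (17), this gives $\|\gamma_N(RS)V_N(RY)\|\le\frac12$. Both $Z_N(RS,RY)$ and $Z_N(S,Y)$ then have norm $O(e^{-N/(2\ell)})$.

Each range contributes $O(1)$ when summed over powers of two, so
$$\|Z(RS,RY)-Z(S,Y)\|=O(1).\tag{23}$$

*Step 5: the gain.* Take $\Lambda=C_0\log K$ for a sufficiently large absolute constant $C_0$. By (20)–(23), for large $K$,
$$\operatorname{Re}Z(RX,RY)\succeq-\frac\Lambda2I,\qquad\operatorname{Re}Z(RY,RY)\succeq\frac K{50}I.\tag{24}$$
Write $Z=Z(RX,RY)$. The first inequality shows that $\Lambda I+Z$ has a bounded causal inverse and that $\|Ze\|\le\|(\Lambda I+Z)e\|$ for all $e$. Hence $(\Lambda I+Z)^{-1}Z=Z(\Lambda I+Z)^{-1}$ is a contraction. The second inequality then gives
$$\|E(RX,RY)\|\le1+\frac{50\Lambda}K.$$
Fix $K=O(\kappa\log(2\kappa))$ large enough that this is at most $1+\frac1{3\kappa}$ and that $R\le1+\frac1{4\kappa}$.

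*Step 6: the block diagram.* Realize each polynomial in $H(X)$ or $H(Y)$ as a tapped chain of first-order filters, and each inverse in (6) as a feedback loop. Realize $g'=(\Lambda I+Z(X,Y))^{-1}Z(X,Y)g$ by the loop
$$g'=\tfrac1\Lambda Z(X,Y)(g-g').$$
Write $1+\Lambda/Z(\zeta,\zeta)=q(\zeta)/p(\zeta)$ with $p$ and $q$ coprime. Realize the output $g''$ by the recursion $p(Y)g''=q(Y)g'$, storing the signals $Y^jg'$ and $Y^jg''$. The instantaneous loops are linear equations inside each agent. They are uniquely solvable because $0<\gamma_N(0)V_N(0)<1$ and $Z(0,0)>0$.

We now check the hypotheses of Lemma 6.

For (E1), note that $\gamma_N(1)=0$. A constant input is therefore blocked by the first filter in each $Z_N$, which contains no $Y$ block. All later signals can be zero.

For (E2), we have $E(\zeta,\zeta)=1$. Steps 1 and 3 apply to scalars and give $|\gamma_NV_N|<1$ and $\operatorname{Re}Z(\zeta,\zeta)\ge-\Lambda/2$ on the closed unit disk. So all signals used to compute $g'$ have stable transfer functions. The remaining states are delays of $g'$ and of $g''=g$.

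For (E3), Step 5 gives the gain, and it remains to check internal stability. The first-order filters are stable because $(1-1/\tau)R<1$. The loops in (6) are stable by Step 4, and the loop defining $g'$ is stable by (24). For the final recursion, choose polynomials with $p_1p+q_1q=1$. Then $1/p=p_1+q_1\cdot(q/p)$, so $p(RY)^{-1}$ is bounded by (24).

Lemma 6 now gives
$$T(b)\le2K^6(b+\tau).\tag{25}$$

*Step 7: counting variables.* The filters $V_N(Y)$ use fewer than $2\bar N$ blocks $Y$ in total. The rational function $Z_N(\zeta,\zeta)$ has degree at most $5K^3N$, so $p$ and $q$ have degree at most $10K^3\bar N$. The number of communicated variables is therefore at most
$$22K^3\bar N\le352K^5\Big(1+\frac B\tau\Big).$$

Let $c_0=704K^5$. If $c\ge c_0$, choose $\tau=\max\{1,\ c_0B/c\}$. The count is then at most $c$, and (25) gives $T(b)=O\big(K^{11}(b+B/c)\big)$. If $c<c_0$, use the one-variable estimator, for which (16) gives $T(b)\le192\,\kappa c_0B/c$. Neither algorithm depends on $b$. Since $K^{11}=O(\kappa^{12})$, the theorem follows. ∎
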